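# THE TWO ROUGHEST COMPONENTS DETERMINE THE MINIMAX EXPONENT FOR HETEROGENEOUS TREATMENT EFFECTS UNDER ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

We ask how far additivity protects estimators of conditional treatment effects from the curse of dimensionality. The control regression is a sum of Hölder functions of a fixed number of disjoint $d$-dimensional groups of covariates, with known exponents $\beta_1\le\beta_2\le\cdots\le1$. The effect is additive with known smoothness $\gamma$. The propensity score and covariate density are unknown and satisfy only two-sided bounds. We show that the minimax $L_2$ error, in probability, is $n^{-\rho+o(1)}$, where $2/\rho$ is the sum of the two largest of $2+d/\gamma,\ 2+d/\gamma,\ d/\beta_1,\ d/\beta_2$. This rate is attained by matching on the roughest group alone and regressing pair differences on the others. A second rough component can therefore cost a power of $n$, contrary to Stone's dimensionality reduction principle, while further components leave the exponent unchanged. If the covariate density is known and $\gamma>d/2$, the one-component rate is restored.

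## 1. INTRODUCTION

Estimating a conditional average treatment effect (CATE) requires adjustment for covariates, and fully nonparametric adjustment deteriorates quickly as covariates are added. Additive models are a standard remedy. By the dimensionality reduction principle of Stone (1985), an additive regression can be estimated at the rate for a single component. Each component can even be estimated as well as if the others were known (Horowitz, Klemelä, and Mammen, 2006).

Li, Fei, Yang, and Zhang (2026) average additive spline estimators of the CATE, with weights chosen by cross-validation against nearest neighbor matches. Their regressions exploit additivity, but their basic matching step uses all $p$ covariates. As a result, their bound on the squared error contains a term $n^{-2/p}$ even when an additive candidate is correct. This raises two questions. On how many covariates must one match when the outcome model is additive? And is the CATE problem then no harder than with one covariate?

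In this article, we show that matching on one covariate, or one group of covariates, always attains the minimax exponent in the model of Section 2. The answer to the second question is nevertheless no. For example, take a constant effect and scalar covariates whose components have Hölder exponent $1/4$. The optimal error is $n^{-1/3}$ with one covariate and $n^{-1/4+o(1)}$ with any fixed larger number. The same rates hold for Lipschitz components that each depend on four covariates. The slower rate persists when the unknown covariate density is confined to an arbitrarily small fixed neighborhood of the uniform density. It disappears when the density is known.

Our results relate to earlier work in four ways. First, minimax rates for the CATE without additive structure were obtained by Gao and Han (2020), Kennedy et al. (2024), and Liu and Neykov (2026). Our one-component exponent is theirs, with no smoothness imposed on the propensity score. For an additive model, their theory gives a lower bound in dimension $d$ and an upper bound in dimension $pd$. We find the exact exponent, which can lie strictly between these.

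Second, Hou and Li (2026) show that a rough covariate density can slow CATE estimation, and Aronow and Lopatto (2026) study rough designs in variance estimation. In the unstructured model of Hou and Li, the loss occurs only when a nuisance function has smoothness above one. Here it occurs at smoothness at most one and comes from dependence between groups.

Third, Shen et al. (2020) show that the error variance of an additive regression can be estimated at the univariate rate when the covariates are independent. We show that this fails under unknown dependence, and we find the exponent for equally smooth components.

Finally, several ingredients are borrowed. Regression on pair differences goes back to Rubin (1973). Series adjustment with many regressors is studied by Donald and Newey (1994) and Cattaneo, Jansson, and Newey (2018). Our known-density estimator is a second-order estimating equation in the sense of Robins et al. (2008). Comparing mixtures on small clusters of observations follows Robins et al. (2009) and Shen et al. (2020). The new step is to construct such mixtures from the local independence of connected graph densities, an idea of Erdős, Lovász, and Spencer (1979).

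Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

## 2. MODEL FRAMEWORK

We observe $n$ independent copies of $(U,T,Y)$, where $T\in\{0,1\}$ is the treatment and $Y=Y(T)$ is the outcome. The covariates form $p$ groups, $U=(U_1,\ldots,U_p)$ with $U_l\in[0,1]^d$. Both $p$ and $d$ are fixed, and $d=1$ is the ordinary additive model. Write $\mu_0(u)=\mathrm E\{Y(0)\mid U=u\}$ and $\Delta(u)=\mathrm E\{Y(1)-Y(0)\mid U=u\}$.

Let $H(\beta,L)$ consist of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, the highest of them being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $\eta\in(0,1/2)$, $\bar g>1$, $\bar\sigma\ge1$, and $L>0$.

**Condition 1.** $T$ is independent of $\{Y(0),Y(1)\}$ given $U$, and $e(u)=\mathrm P(T=1\mid U=u)$ lies in $[\eta,1-\eta]$.

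**Condition 2.** $U$ has a density $g$ with $1/\bar g\le g\le\bar g$.

**Condition 3.** $\mathrm{Var}(Y\mid U,T)\le\bar\sigma^2$.

**Condition 4.** $\mu_0(u)=\sum_lf_l(u_l)$ with $f_l\in H(\beta_l,L)$ and $0<\beta_1\le\cdots\le\beta_p\le1$. Moreover, $\Delta(u)=\sum_l\Delta_l(u_l)$ with $\Delta_l\in H(\gamma,L)$ for some $\gamma>0$. The value $\gamma=\infty$ means that $\Delta$ is a constant in $[-L,L]$.

Let $\mathcal P$ be the class of laws satisfying Conditions 1–4. Under these conditions,
$$Y=\mu_0(U)+T\Delta(U)+\varepsilon,\qquad \mathrm E(\varepsilon\mid U,T)=0 .$$
As in Li et al. (2026), neither $e$ nor $g$ is assumed smooth. Unlike their analysis of misspecified candidates, ours requires additivity to hold.

Define
$$\kappa_0=2+d/\gamma,\qquad \kappa_l=d/\beta_l,\qquad \bar\kappa_l=\max(\kappa_0,\kappa_l),$$
with $\kappa_2=0$ if $p=1$, and put
$$\rho=\frac{2}{\bar\kappa_1+\bar\kappa_2},\qquad \rho_1=\frac{2}{\bar\kappa_1+\kappa_0}. \tag{1}$$
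Thus $\rho_1$ is the value of $\rho$ when only the roughest component is present.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm of a vector and the Lebesgue $L_2$ norm of a function. Constants $c$ and $C$ do not depend on $n$, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$. All $O_p$ statements are uniform over the class considered. The *minimax exponent* is the supremum of the $a$ for which some estimator has error $O_p(n^{-a})$. A partition into $m$ *cells* divides $[0,1]^d$ into $m$ congruent cubes.

### 2.1. Estimation Method

Let $\ell_n=1$ if $\kappa_2<\kappa_0$, and $\ell_n=\log^2n$ otherwise. Set $\delta_n=(\ell_n/n)^\rho$ and choose
$$r\asymp\delta_n^{-d/\gamma},\qquad m_1\asymp\max(n,\delta_n^{-\kappa_1}),\qquad m_1\ge n,\qquad m_2\asymp\delta_n^{-\kappa_2}.$$

Let $\phi$ be an $L_2$-orthonormal basis of the additive piecewise polynomials of degree $\lceil\gamma\rceil-1$ with $r$ cells per group. If $\gamma=\infty$, take $r=1$ and $\phi\equiv1$. Let $B$ be an orthonormal basis of the additive step functions of $(u_2,\ldots,u_p)$ that have $m_2$ cells per group and integrate to zero. It is empty if $p=1$.

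**Step 1.** Draw an independent Poisson variable $n'$ with mean $n/2$ and retain the first $n'$ units. Partition the first group into $m_1$ cells. Each cell containing exactly two retained units, one treated and one control, yields a pair $(i,j)$, where $i$ is the treated unit.

**Step 2.** Regress $Y_i-Y_j$ on $\phi(U_i)$ and $B(U_i)-B(U_j)$ by least squares over the pairs. With $\hat\vartheta$ the coefficient of $\phi$, set $\hat\Delta=\phi'\hat\vartheta$.

We put $\hat\Delta=0$ if $n'>n$ or the regression is singular. The Poisson draw serves only to make the cells independent. Neither $e$ nor $g$ is estimated.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. Convergence Rate of the Matching Estimator

Let $X$ be the regressor matrix in Step 2, and let $N=n^2/m_1$.

**LEMMA 1.** *Under Conditions 1 and 2, the number of pairs is $O_p(N)$, and the smallest eigenvalue of $X'X$ exceeds $cN$ with probability tending to one uniformly. Moreover, $r/N\le C\delta_n^2$.*

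**THEOREM 1.** *Over $\mathcal P$, $\|\hat\Delta-\Delta\|=O_p(\delta_n)$.*

For scalar covariates and $\beta_1>1/2$, which covers the smoothness assumed by Li et al. (2026), the rate is $n^{-\gamma/(2\gamma+1)}$ for every $p$. This is the rate that would apply if $\mu_0$ were known.

In general, removing $f_1$ to accuracy $\delta$ leaves about $\min(n,n^2\delta^{\kappa_1})$ pairs. Estimating $\Delta$ requires $\delta^{-\kappa_0}$ pairs, and adjusting for the other components requires $\delta^{-\kappa_2}$. Balancing these counts gives (1).

### 3.2. Minimax Lower Bounds

It is not evident that one needs as many pairs as nuisance coefficients, and with a known density one does not. The next lemma shows that the requirement is real when the density is unknown.

**LEMMA 2.** *Let $p\ge2$ and $\tau>0$. Let $\chi$ be either $T$ or an independent standard normal variable. There are two sequences of priors on $(g,e,f_1,f_2)$, supported on*
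$$\sup|g-1|\le\tau,\qquad \sup|e-1/2|\le\tau,\qquad f_l\in H(\beta_l,L),$$
*and numbers $\theta_n\to0$ with $\theta_n\ge n^{-2/(\kappa_1+\kappa_2)-\tau}$ for large $n$, that have the following property. Generate the sample from*
$$Y=f_1(U_1)+f_2(U_2)+\theta_n\chi+\varepsilon\quad\text{and}\quad Y=f_1(U_1)+f_2(U_2)+\varepsilon$$
*under the first and second prior, respectively, with independent $\varepsilon\sim N(0,1)$. Then the total variation distance between the two mixture laws tends to zero.*

The idea is to regard a unit as an edge joining its cell in group 1 to its cell in group 2. At a fine enough resolution this graph has no cycles, so an additive function can reproduce any values on its edges, including $\theta_nT_i$. That function depends on the realized sample, whereas a prior may not. We remove this dependence by letting the density and the propensity score vary jointly with $f_1$ and $f_2$.

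**THEOREM 2.** *(i) There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{\mathcal P}\ \mathrm P\big(\|\tilde\Delta-\Delta\|\ge cn^{-\rho_1}\big)>0,$$
*even if $g\equiv1$.*

*(ii) If $p\ge2$, then for every $\tau>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{\mathcal P}\ \mathrm P\big(\|\tilde\Delta-\Delta\|\ge n^{-2/(\kappa_1+\kappa_2)-\tau}\big)\ge1/2,$$
*even if $\Delta$ is constant, $\sup|g-1|\le\tau$, and $\sup|e-1/2|\le\tau$.*

*Both bounds hold with standard normal errors.*

**COROLLARY 1.** *The minimax exponent over $\mathcal P$ is $\rho$. If $\kappa_2<\kappa_0$, the minimax rate is exactly $n^{-\rho}$.*

Table 1 lists the three regimes. In the last one $\rho<\rho_1$, so the dimensionality reduction principle fails. For scalar covariates, this regime requires two components with smoothness below $\gamma/(2\gamma+1)$. For $d\ge3$, it includes Lipschitz components whenever $\gamma>d/(d-2)$.

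**Table 1.** Minimax exponents, with $\beta^*=d/\kappa_0$

| Regime | $\rho$ | Determined by |
|---|---|---|
| $\beta_1\ge\beta^*$ | $1/(2+d/\gamma)$ | the effect |
| $\beta_1<\beta^*$, and $\beta_2\ge\beta^*$ or $p=1$ | $2/(2+d/\gamma+d/\beta_1)$ | the effect and $f_1$ |
| $\beta_2<\beta^*$ | $2/(d/\beta_1+d/\beta_2)$ | $f_1$ and $f_2$ |

**Remark 1.** These results also apply to model averaging. Given any candidate estimators, choose the convex combination closest to $\hat\Delta$ in $L_2$. By the triangle inequality, its error exceeds that of the best combination by at most $2\|\hat\Delta-\Delta\|=O_p(\delta_n)$. In the last regime, no weight choice criterion improves the exponent of this remainder, even for the two constant candidates $0$ and $\theta_n$ of Lemma 2.

### 3.3. Known Covariate Density

Suppose that $g$ is known. Put $\delta=n^{-\rho_1}$, and define $\phi$ with $r\asymp\delta^{-d/\gamma}$. Let $K$ be the kernel of the $L_2(g)$ projection onto the additive step functions with $m\asymp\delta^{-\bar\kappa_1}$ cells per group. With $Z_i=T_i\phi(U_i)$, let $\check\Delta=\phi'\check\vartheta$, where $\check\vartheta$ solves
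$$\sum_{i\ne j}\{Z_j-K(U_i,U_j)Z_i\}(Y_j-Z_j'\vartheta)=0, \tag{2}$$
and is zero if this system is singular.

**THEOREM 3.** *If $\gamma>d/2$, then $\|\check\Delta-\Delta\|=O_p(n^{-\rho_1})$ over the laws in $\mathcal P$ with density $g$.*

By Theorem 2(i), this rate is optimal for the uniform density. For $\gamma>d/2$, the cost of the second component is thus entirely a cost of not knowing $g$.

### 3.4. Estimation of the Error Variance

Consider $Y=\sum_lf_l(U_l)+\sigma\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $U$ and $\sigma^2\in[1/2,2]$.

**THEOREM 4.** *Suppose that Condition 2 holds, $p\ge2$, and every $f_l$ lies in $H(\beta,L)$, where $\beta\le\min(1,d/4)$. The minimax exponent for $\sigma^2$ is $2\beta/d$.*

For $d=1$ and independent covariates, Shen et al. (2020) obtain the exponent $4\beta/(4\beta+1)$, which is strictly larger when $\beta<1/4$.

## 4. CONCLUSION

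Under additivity, it suffices to match on the roughest group of covariates. The minimax exponent depends on the smoothness of the effect and of the two roughest components, and not on how many other components there are.

Several questions remain. We have not identified the factor $n^{o(1)}$ when $\kappa_2\ge\kappa_0$. Our estimator uses the smoothness indices and the identity of the roughest group, so adaptation is open. Smooth propensity scores, overlapping groups, and, for $d\ge3$, gains from components smoother than Lipschitz also call for further work.

## Supplementary Material

### A.1. Proofs of Lemma 1 and Theorem 1

Under Lebesgue measure, the centered components of an additive function are orthogonal. Hence $\sup_u\|\phi(u)\|^2\le Cr$ and $\sup_u\|B(u)\|^2\le Cm_2$.

**Proof of Lemma 1.** Since $n^2=\ell_n^2\delta_n^{-\bar\kappa_1-\bar\kappa_2}$ and $\bar\kappa_1\ge\bar\kappa_2$,
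$$N\asymp\min(n,n^2\delta_n^{\kappa_1})\ge\ell_n\delta_n^{-\bar\kappa_2}.$$
It follows that $r/N\le C\delta_n^2$ and $(r+m_2)\log n/N\to0$.

Extend the sample to an infinite sequence. This changes the procedure only when $n'>n$, an event of vanishing probability. The retained units then form a Poisson process, so the cells are independent. A cell $I$ yields a pair at $(u,u')$, with $u_1,u_1'\in I$, with density
$$(n/2)^2g(u)e(u)\,g(u')\{1-e(u')\}\exp\{-n\mathrm P(U_1\in I)/2\}\asymp n^2,$$
because $m_1\ge n$. The expected number of pairs is therefore at most $CN$.

For a coefficient vector $b=(\vartheta,\vartheta_B)$, put $G=\phi'\vartheta$ and $f=B'\vartheta_B$. The function $f$ does not involve the first group and integrates to zero. Thus
$$\mathrm E\|Xb\|^2\ge cN\iint\{G(u)+f(u)-f(u')\}^2\,du\,du'=cN(\|G+f\|^2+\|f\|^2)\ge cN\|b\|^2/3 .$$

We use the matrix Chernoff inequality (Tropp, 2012). Consider independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose expected sum has smallest eigenvalue $\lambda$. The smallest eigenvalue of their sum is below $\lambda/2$ with probability at most $De^{-\lambda/(8R)}$. Here $D,R\le C(r+m_2)$ and $\lambda\ge cN$, so this probability tends to zero. ∎

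**Proof of Theorem 1.** For a pair $(i,j)$,
$$Y_i-Y_j=\Delta(U_i)+\sum_l\{f_l(U_{i,l})-f_l(U_{j,l})\}+\varepsilon_i-\varepsilon_j .$$
The term with $l=1$ is at most $Cm_1^{-\beta_1/d}\le C\delta_n$ in absolute value. The function $\Delta$ is uniformly within $C\delta_n$ of some $\phi'\vartheta$. Up to an additive constant, $\sum_{l\ge2}f_l$ is uniformly within $C\delta_n$ of some $B'\vartheta_B$.

The regression is therefore correct up to a deterministic remainder bounded by $C\delta_n$ in each row. By Lemma 1, this remainder changes the coefficient vector by $O_p(\delta_n)$. Given the covariates and treatments, the noise contributes a centered vector with covariance at most $2\bar\sigma^2(X'X)^{-1}$. The $\phi$-block of this matrix has trace $O_p(r/N)=O_p(\delta_n^2)$. Orthonormality of $\phi$ completes the proof. ∎

### A.2. Preliminaries for the Lower Bounds

For a partition into $m$ cells, let $\psi_v$ be the piecewise multilinear function that equals one at the corner $v$ and zero at all other corners. These functions sum to one, and only the $2^d$ corners of a cell contribute on that cell. If $|\xi_v|\le1$ and $\beta\le1$, then $A\sum_v\xi_v\psi_v$ belongs to $H(\beta,CAm^{\beta/d})$.

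**LEMMA A.1.** *Let $R,R'\in\mathbb R^k$ have equal moments up to total order $q$, and absolute moments of order $q+1$ bounded by $C_0$. If $\varepsilon\sim N(0,I_k)$ is independent of them, the total variation distance between $AR+\varepsilon$ and $AR'+\varepsilon$ is at most $C(k,q,C_0)A^{q+1}$.*

**Proof.** Let $\varphi$ be the normal density. Expand $\varphi(\cdot-AR)$ to order $q$, with integral remainder. The expectations of the polynomial terms agree for $R$ and $R'$. The remainder has $L_1$ norm at most $CA^{q+1}\|R\|^{q+1}$, because the derivatives of $\varphi$ are integrable. ∎

### A.3. Proof of Lemma 2

We may assume $\tau<1$. Put $\delta=n^{-2/(\kappa_1+\kappa_2)-\tau/2}$, and partition group $l$ into $m_l\asymp\delta^{-\kappa_l}$ cells for $l=1,2$. Since $\kappa_1\ge\kappa_2$, both $n/m_1$ and $n^2/(m_1m_2)$ are bounded by a negative power of $n$. Let $A=c\delta$ with $c$ small, and fix $q$ such that $nA^{q+1}\to0$. All further groups are independent and uniform.

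**Step 1: The geometry of the sample.** Let $c_{i,l}$ be the tuple of corners of unit $i$'s cell in group $l$, listed in a fixed geometric order. Let $c_i=(c_{i,1},c_{i,2})$. Corners of different groups are regarded as distinct.

Join two units by a red edge if they share a group-1 corner. Call a unit *single* if it has no red edge. Join two nonsingle units by a blue edge if they share a group-2 corner. A *component* is a connected component of the resulting multigraph on the nonsingle units.

**LEMMA A.2.** *There is a fixed $k$ such that, uniformly over $g\le2$, with probability tending to one every component $F$ has at most $k$ units and the following property.*

*(S) For every $\chi\in\mathbb R^F$, some function $h$ on the corners of $F$ takes a constant value $h_{i,l}$ on each tuple $c_{i,l}$ and satisfies $h_{i,1}+h_{i,2}=\chi_i$ for all $i\in F$.*

**Proof.** Consider $J$ units carrying a red forest of $a$ trees, each with at least two units, and a blue forest with $j$ edges. Under the uniform density the groups are independent, and each successive edge of a forest in group $l$ has conditional probability at most $3^d/m_l$. Since $g\le2$ and $J\ge2a$, the probability that the sample contains such a configuration is at most
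$$C_Jn^Jm_1^{a-J}m_2^{-j}\le C_J(n^2/m_1)^am_2^{-j}. \tag{A.1}$$

Call a red-connected class of nonsingle units a *cluster*. The left side of (A.1), with $a=1$, $j=0$, and $J$ large, shows that all clusters have at most some fixed number $k_1$ of units, with probability tending to one.

A component with more than $k_2$ clusters contains $a=k_2+1$ clusters linked by $a-1$ blue edges. The bound (A.1) is then $Cm_2\{n^2/(m_1m_2)\}^a$, which tends to zero for large $k_2$. Put $k=k_1k_2$.

Next, suppose that a component with at most $k$ units contains a cycle using both colors. A red and a blue edge on the same pair count as such a cycle. If the cycle meets $a$ clusters, its blue edges form a forest with $j\ge a$ edges. By (A.1), this event also has vanishing probability.

Finally, suppose that $F$ has no such cycle. Form the bipartite multigraph whose nodes are the red-connected and blue-connected classes of $F$, with each unit an edge between its two classes. A cycle in this multigraph could be filled in by a path inside each class. The result would be a closed walk without repeated edges, whose edges of either color form a forest. It would therefore contain a cycle using both colors.

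Hence the bipartite multigraph is a tree. Give one node the value zero, and assign the others successively so that the ends of edge $i$ sum to $\chi_i$. Give each corner the value of the corresponding class of the units touching it. This proves (S). ∎

We call a design $(U_i,T_i)_{i\le n}$ *good* if it satisfies the conclusion of Lemma A.2.

**Step 2: A family of priors.** Let $\Xi\subset[-1,1]$ have $q(k+1)+1$ points. Under a reference law $\pi$, each corner receives an independent label $z_v=(\xi_v,\iota_v,\zeta_v)$ with independent entries:

- The mark $\xi_v$ is uniform on $\Xi$ in group 1 and on $b\Xi$ in group 2, where $b\in(0,1]$ is chosen below.
- The index $\iota_v$ is uniform on $\{1,\ldots,M\}$, where $M$ is chosen in Step 3.
- The variable $\zeta_v$ equals $2$ with probability $1/3$ and $-1$ otherwise. It has mean zero, and all its higher moments are positive.

Let $x(u)=\sum_v\xi_v\psi_v(u_1)$ and $y(u)=\sum_v\xi_v\psi_v(u_2)$, the sums running over the corners of the respective groups. Set $f_1=Ax$ and $f_2=Ay$. These lie in the required Hölder balls.

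Let $\boldsymbol\xi$ be a vector of $2^d$ independent group-1 marks. For real $s$ and $y$, define $w_t(\cdot\,;s,y)$ as the polynomial of degree at most $q$ such that
$$\mathrm E\big[w_t(\boldsymbol\xi;s,y)\,P\{\boldsymbol\xi+(y+s\chi)\mathbf 1\}\big]=\mathrm EP(\boldsymbol\xi) \tag{A.2}$$
for all polynomials $P$ of degree at most $q$. Here $\chi$ has its law given $T=t$ and is independent of $\boldsymbol\xi$.

To see that $w_t$ exists, note that the operator $\mathcal SP=\mathrm EP(\cdot+s\chi\mathbf 1)$ is unipotent. Condition (A.2) says that $\mathrm E(w_tQ)=\mathrm E(\mathcal S^{-1}Q)(\boldsymbol\xi-y\mathbf 1)$ for all $Q$ of degree at most $q$. This determines $w_t$, since $|\Xi|>q$. It also shows that $w_t$ is a polynomial of degree at most $q$ in $y$, is continuous in $s$, and equals one at $s=y=0$.

For a point $u$ with corner tuple $c=(c_1,c_2)$, put $\varsigma(c_1)=\prod_{v\in c_1}(1+\zeta_v)-1$ and
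$$W_t(u)=w_t\{\xi_{c_1};s,y(u)\}+\varsigma(c_1)\sum_{a=0}^qV_{t,a}[(\xi,\iota)_c]\,y(u)^a=:\sum_{a=0}^qW_{t,a}(z_c)\,y(u)^a. \tag{A.3}$$
Here $V$ is an arbitrary finite array of real numbers, indexed by $t$, $a$, and the marks and indices along $c$. Choose $b$ small. Then $W_t$ is uniformly as close to one as we wish whenever $s$ and $V$ are sufficiently small.

Given the labels, let $(U,T)$ have density $W_t(u)/Z$, where $Z=\sum_t\int W_t$, and let
$$Y=A\{x(U)+y(U)+s\chi\}+\varepsilon .$$
The bounds on $g$ and $e$ then hold for small $s$ and $V$. Give the labels the prior proportional to $Z^n\pi$. This fixed-sample form of Poissonization cancels the normalizing constant, so the labels and the design have joint density proportional to
$$\pi(z)\prod_{i=1}^nW_{T_i}(U_i). \tag{A.4}$$

The factor $\varsigma$ has mean zero and is independent of the marks and indices. Applying (A.2) to $P(\boldsymbol\xi)=\{\sum_{v\in c_1}\psi_v(u_1)\xi_v\}^j$ gives, for $0\le j\le q$,
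$$\mathrm E_\pi\big[W_t(u)\{x(u)+y(u)+s\chi\}^j\mid\text{group-2 labels}\big]=\mathrm E_\pi\,x(u)^j. \tag{A.5}$$
The right side involves neither $(s,V)$ nor the group-2 labels.

**Step 3: The moments of small components can be varied freely.** A *pattern* $F$ records the corners of a component and, for each unit, its treatment $t_i$ and tuple $c_i$. Consider all connected patterns with at most $k$ units that satisfy (S) and in which every unit shares a group-1 corner with another unit.

Decorate a pattern with exponents $a_i\in\{0,\ldots,q\}$ on its units and with marks $\xi_v$ on its corners. Up to relabeling of units and corners, there are finitely many decorated patterns, say $R$. This list does not depend on $n$. For each of them, define
$$\Psi_{F,a,\xi}(s,V)=\mathrm E_\pi\Big[\prod_{i\in F}W_{t_i,a_i}(z_{c_i})\ \Big|\ \xi\Big].$$
These numbers form a vector $\Psi(s,V)\in\mathbb R^R$.

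**LEMMA A.3.** *For some $M$, there are arrays $V^0$ arbitrarily close to zero at which $V\mapsto\Psi(0,V)$ has a surjective derivative.*

**Proof.** Let $F$ have $|F|$ units and $n_F$ corners. The corresponding coordinate of $\Psi(0,V)$ is a polynomial in $V$. Its top-degree part is $\mathrm E\prod_i\varsigma(c_{i,1})$ times
$$\Phi_{F,a,\xi}(V)=M^{-n_F}\sum_\iota\prod_{i\in F}V_{t_i,a_i}[(\xi,\iota)_{c_i}].$$

The first factor is positive. Indeed, $\varsigma(c_{i,1})$ is the sum of $\prod_{v\in S_i}\zeta_v$ over the nonempty subsets $S_i$ of $c_{i,1}$. Every term in the expanded product has nonnegative expectation. The term in which each $S_i$ consists of the shared corners of $c_{i,1}$ has positive expectation.

For $M=M_0\ge\max_Fn_F$, the $R$ polynomials $\Phi$ are linearly independent. To see this, take a nontrivial linear relation and choose in it a decorated pattern with the most corners. An injective $\iota$ produces a monomial with $n_F$ distinct indices. A decorated pattern with at most $n_F$ corners can produce this monomial only through an injective assignment, and it is then isomorphic to the chosen one. So the monomial cannot cancel.

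We can therefore choose arrays $V^{(1)},\ldots,V^{(R)}$ whose vectors $\Phi(V^{(j)})$ are linearly independent. Now take $M=RM_0$ and divide the indices into $R$ blocks. Let $V(\lambda)$ equal $\lambda_jV^{(j)}$ when all indices lie in block $j$, and zero when they lie in different blocks. Since the patterns are connected,
$$\Phi_{F,a,\xi}\{V(\lambda)\}=R^{-n_F}\sum_j\lambda_j^{|F|}\Phi_{F,a,\xi}(V^{(j)}).$$
The Jacobian in $\lambda$ is nonsingular at $\lambda=\mathbf 1$. Hence $\Phi$ has a surjective derivative at $V^*=V(\mathbf 1)$.

Evaluate the derivative of $\Psi(0,\cdot)$ at $\alpha V^*$, and divide each row by $\alpha^{|F|-1}$. As $\alpha\to\infty$, the rows converge to positive multiples of the rows of the derivative of $\Phi$ at $V^*$. Thus some $R\times R$ minor is a nonzero polynomial in $V$. Such a polynomial is nonzero somewhere in every neighborhood of the origin. ∎

**Step 4: Absorbing the shift.** Fix a sufficiently small $V^0$ from Lemma A.3. For polynomials $Q$ of degree at most $q(k+1)$ in each mark of $F$, set
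$$\Lambda_{F,a}(s,V)[Q]=\mathrm E_\pi\{Q(\xi)\Psi_{F,a,\xi}(s,V)\}.$$
By interpolation on the set of marks, every linear functional on these polynomials is represented in this way by a unique array indexed by $\xi$.

Let $\chi=(\chi_i)_{i\in F}$ have its law given the treatments. Let $h$ be the solution of (S) with the smallest Euclidean norm. It is linear in $\chi$ and is respected by isomorphisms of patterns. Define
$$\Lambda^*_{F,a'}[Q]=\mathrm E_\chi\sum_{a\ge a'}\Big\{\prod_{i\in F}\binom{a_i}{a_i'}(-sh_{i,2})^{a_i-a_i'}\Big\}\,\Lambda_{F,a}(s,V^0)[Q(\cdot+sh)].$$

The arrays representing these functionals depend only on the isomorphism class of the decorated pattern. They therefore form a vector $\Psi^*(s)\in\mathbb R^R$. This vector is continuous in $s$, and $\Psi^*(0)=\Psi(0,V^0)$. By Lemma A.3 and the implicit function theorem, there are a small $s>0$ and an array $V^1$ close to $V^0$ such that
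$$\Psi(0,V^1)=\Psi^*(s).$$
Neither $s$ nor $V^1$ depends on $n$. We take $(s,V^0)$ for the first prior, $(0,V^1)$ for the second, and $\theta_n=As$.

Write $x_i=x(U_i)$ and $y_i=y(U_i)$. Wherever the units lie within their cells, replacing $\xi$ by $\xi+sh$ adds $sh_{i,2}$ to $y_i$ and $s\chi_i$ to $x_i+y_i$. This holds because the $\psi_v$ sum to one.

Let $P$ be a polynomial of degree at most $q$. Apply $\Lambda^*_{F,a'}$ to $Q=P\{(x_i+y_i)_{i\in F}\}\prod_iy_i^{a_i'}$, which has degree at most $q(k+1)$, and sum over $a'$. The binomial theorem gives
$$\mathrm E_\pi\Big[P\{(x_i+y_i)_{i\in F}\}\prod_{i\in F}W^{(0,V^1)}_{t_i}(U_i)\Big]=\mathrm E_{\pi,\chi}\Big[P\{(x_i+y_i+s\chi_i)_{i\in F}\}\prod_{i\in F}W^{(s,V^0)}_{t_i}(U_i)\Big]. \tag{A.6}$$

**Step 5: Total variation.** Fix a good design. The group-1 labels of a single unit occur in no other factor of (A.4). By (A.5) with $j=0$, summing them out gives one. What remains factorizes over the components, which have disjoint sets of corners. By (A.6) with $P=1$, each factor is the same under both priors.

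The two design densities are thus proportional on the set of good designs. This set has probability tending to one under both priors, so the distance between the design laws tends to zero.

Now condition on a good design. Let $R_i=x_i+y_i+s\chi_i$, with $s=0$ under the second prior. The vectors $(R_i)_{i\in F}$ are independent across components. By (A.6), their moments up to order $q$ agree under the two priors.

Condition further on all labels other than the group-1 labels of the single units. The $R_i$ of the single units are then mutually independent and independent of the remaining $R_i$. By (A.5), each has the same first $q$ moments as $x(U_i)$ under $\pi$. Replace each by an independent copy of this reference variable. By Lemma A.1, the law of the outcomes changes by at most $CnA^{q+1}$.

After this replacement, the single units have the same law under both priors and are independent of the components. A second application of Lemma A.1 compares the components, again at total cost $CnA^{q+1}$. This bound is uniform over good designs and tends to zero. ∎

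### A.4. Proofs of Theorem 2 and Corollary 1

**Part (ii).** Apply Lemma 2 with $\chi=T$, and with $\tau$ replaced by a smaller number for which Conditions 1 and 2 hold. The effects under the two priors are $\theta_n$ and $0$. Every estimator errs by at least $\theta_n/2$ with probability at least $1/2-o(1)$ under one of the mixtures.

**Part (i).** If $\kappa_1\le\kappa_0$, take $\mu_0=0$, $e=1/2$, and $g=1$. The claim is then the $L_2$ lower bound of order $n^{-\gamma/(2\gamma+d)}$ for regression over $H(\gamma,L)$ (Stone, 1982), or the bound for a normal mean when $\gamma=\infty$.

Suppose that $\kappa_1>\kappa_0$, and let $g=1$. Put $\delta=n^{-\rho_1}$ and $A=c\delta$, and fix $q$ with $nA^{q+1}\to0$. Divide group 1 into $r\asymp\delta^{-d/\gamma}$ blocks, and refine these into $m\asymp\delta^{-\kappa_1}$ cells in total. Note that $m/r\to\infty$.

Let $\omega_j$ be rescaled copies of a smooth bump with values in $[0,1]$, with $\omega_j$ supported in the middle half of block $j$. If $\gamma=\infty$, take $r=1$ and $\omega_1\equiv1$. Assign each corner $v$ to a block $j(v)$ containing it. Let the marks $\xi_v$ be independent and uniform on $[-1,1]$.

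For small $\alpha$, there is a unique odd polynomial $w(\cdot\,;\alpha)$ in $2^d$ variables, of degree at most $q$, such that
$$\mathrm E[\{1+w(\boldsymbol\xi;\alpha)\}P(\boldsymbol\xi+\alpha\mathbf 1)]=0$$
for all odd $P$ of degree at most $q$. Indeed, at $\alpha=0$ this is a nonsingular Gram system with solution zero, and the system is continuous in $\alpha$. Replacing $\boldsymbol\xi$ by $-\boldsymbol\xi$ gives, for $S=\pm1$,
$$\mathrm E[\{1+Sw(\boldsymbol\xi;\alpha)\}P(\boldsymbol\xi+S\alpha\mathbf 1)]=0. \tag{A.7}$$

Let $\alpha(u)=b\sum_j\omega_j(u_1)$ with $b$ small, and let $e(u)=[1+w\{\xi_{c_1};\alpha(u)\}]/2$, where $c_1$ lists the corners of the cell containing $u_1$. For $\nu\in\{-1,1\}^r$ and $S=2T-1$, set
$$Y=AR+\varepsilon,\qquad R=\sum_v\nu_{j(v)}\xi_v\psi_v(U_1)+Sb\sum_j\nu_j\omega_j(U_1).$$
These laws belong to $\mathcal P$ when $b$ and $c$ are small. The effect is $\Delta_\nu=2Ab\sum_j\nu_j\omega_j$. The joint law of the marks and the design does not depend on $\nu$.

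Given the design, the marks of a single unit $i$ are independent of all other marks. If $\alpha(U_i)=0$, they keep their symmetric prior law, so the law of $R_i$ is free of $\nu$. Otherwise, for large $n$, all corners of its cell are assigned to one block $j$. Then
$$R_i=\nu_j\Big\{\sum_v\xi_v\psi_v(U_{i,1})+S_i\alpha(U_i)\Big\},$$
whose odd moments up to order $q$ vanish by (A.7). In both cases, the first $q$ moments of $R_i$ do not depend on $\nu$.

Now flip one sign $\nu_j$. By Lemma A.1, the single units contribute at most $CnA^{q+1}$ to the total variation distance. Among the other units, only those whose cell touches block $j$ are affected. Their expected number is at most $Cn^2/(mr)$. Given the marks and the design, their normal means change by at most $4A$. The total distance is therefore at most
$$CA\{n^2/(mr)\}^{1/2}+CnA^{q+1}\le Cc+o(1),$$
which is below $1/2$ for small $c$.

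Let $\hat\nu$ minimize $\|\tilde\Delta-\Delta_\nu\|$, and give $\nu$ the uniform prior. The two-point testing bound, applied to each coordinate as in Assouad's lemma, shows that $\hat\nu$ has at least $r/4$ wrong signs on average. It therefore has at least $r/8$ wrong signs with probability at least $1/7$. On that event,
$$\|\tilde\Delta-\Delta_\nu\|\ge\|\Delta_{\hat\nu}-\Delta_\nu\|/2\ge c'\delta. \qquad\blacksquare$$

**Proof of Corollary 1.** If $\kappa_2\le\kappa_0$, then $\rho=\rho_1$, and Theorems 1 and 2(i) apply. Otherwise $\rho=2/(\kappa_1+\kappa_2)$, and Theorems 1 and 2(ii) apply. ∎

### A.5. Proof of Theorem 3

Let $H_{ij}=Z_j-K(U_i,U_j)Z_i$, and write $\Pi G(u)=\mathrm E\{K(u,U)G\}$ for the projection of a random vector $G$. Suppose that $G$ is a function of one observation and $\mathrm E(\|G\|^2\mid U,T)\le C_G$.

For $i\ne j$, the conditional expectations of $H_{ij}G_j'$ given unit $j$ and given unit $i$ are, respectively,
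$$\{Z_j-\Pi Z(U_j)\}G_j'\qquad\text{and}\qquad \mathrm E(ZG')-Z_i\,\Pi G(U_i)'.$$
Both have mean squared Frobenius norm at most $CC_Gr$, because $\|Z\|^2\le Cr$ and $\Pi$ is a contraction. Also, $\mathrm EK(U_i,U_j)^2\le pm$. By the Hoeffding decomposition, the average of $H_{ij}G_j'$ over $i\ne j$ has total variance at most
$$CC_G\,r\,(1/n+m/n^2)\le CC_G\delta^2. \tag{A.8}$$
The last step uses $n^2=\delta^{-\kappa_0-\bar\kappa_1}$ and $m\ge cn$.

First take $G=Z$. The average has mean
$$Q=\mathrm E\big[\{Z-\Pi Z(U)\}\{Z-\Pi Z(U)\}'\big]\succeq\mathrm E\{e(1-e)\phi\phi'\}\succeq cI,$$
and $Q\preceq CI$. By (A.8), the average differs from $Q$ by $O_p(r^{1/2}\delta)=o_p(1)$, since $\gamma>d/2$.

Next choose $\vartheta$ with $\sup|\Delta-\phi'\vartheta|\le C\delta$, and take $G=Y-Z'\vartheta$. The average has mean
$$\mathrm E\big[\{Z-\Pi Z(U)\}\{\mu_0+T(\Delta-\phi'\vartheta)\}\big].$$
We may subtract from $\mu_0$ any additive step function in the range of $\Pi$, and one such function is uniformly within $C\delta$ of $\mu_0$. Since $Q\preceq CI$, the mean has norm at most $C\delta$. By (A.8), the average itself is $O_p(\delta)$. Solving (2) gives $\|\check\vartheta-\vartheta\|=O_p(\delta)$. ∎

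### A.6. Proof of Theorem 4

Regress the outcome vector $\boldsymbol Y$ on additive step functions with $m\asymp n$ cells per group, where $pm\le n/2$. Let $\boldsymbol M$ be the residual projection, so that $\operatorname{tr}\boldsymbol M\ge n/2$. The mean vector $\boldsymbol f$ satisfies $\|\boldsymbol M\boldsymbol f\|^2\le Cn^{1-2\beta/d}$.

Conditionally on the covariates, $\boldsymbol Y'\boldsymbol M\boldsymbol Y/\operatorname{tr}\boldsymbol M$ therefore has bias at most $Cn^{-2\beta/d}$ for $\sigma^2$ and variance at most $C/n$. Its error is $O_p(n^{-2\beta/d})$ because $\beta\le d/4$.

Conversely, apply Lemma 2 with normal $\chi$ and discard $T$. The two error variances are $1+\theta_n^2$ and $1$, and $\theta_n^2\ge n^{-2\beta/d-2\tau}$. Since $\tau$ can be arbitrarily small, no larger exponent is attainable. ∎
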